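# Coding Level Variability and the Capacity of Multiarea Networks with Finite-State Synapses

Claude

*Autonomous unpublished manuscript*

**We ask how many patterns a network of $N$ neurons can learn and recall when each neuron has at most $K$ incoming and $K$ outgoing synapses. Each stimulus is generated by drawing local coding levels, none above $1/3$, and then drawing the neurons independently at those levels. We prove upper bounds for every wiring, every local learning rule with a fixed number of synaptic states, and every retrieval mechanism, including an ideal observer of all the synapses. Capacity is $O(K^2v)$, where $v$ is one plus the largest squared coefficient of variation of a local coding level. With fixed coding levels, therefore, no number of areas takes capacity beyond order $K^2$. If areas have independent levels and are recalled from one another, and the standard deviation of the pattern size is at most its mean, capacity is $O(K^{3/2}N^{1/2})$. For $C\ln^2N\le K\le N/C$ and suitable wiring and level distributions, two-state Hebbian synapses attain both bounds up to a factor of order $\ln^2N$. Retrieval is then exact, under asynchronous dynamics, from a cue of $O(\ln N)$ neurons. Allowing dependent levels raises the attainable capacity to $KN$, up to logarithmic factors.**

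## 1 Introduction

Amit and Huang (2010) analyzed the binary network of Amit and Fusi (1994) when the coding level, the expected fraction of selective neurons, changes from one stimulus to the next. A fully connected network of this kind can hold on the order of $N^2/\ln^2N$ sparse patterns (see also Willshaw, Buneman, & Longuet-Higgins, 1969; Dubreuil, Amit, & Brunel, 2014). They found, however, that adding neurons does not help when the number $K$ of synapses per neuron is fixed and the wiring is random. They suggested that memory may instead use many interconnected areas with different coding levels and connectivities, and left such networks as an open problem.

Several multiarea architectures have been studied. O'Kane and Treves (1992) found, in a mean-field analysis, that capacity does not grow with the number of modules when all modules take part in every pattern. Fulvi Mari and Treves (1998) introduced sparse activation of modules, with coactivation matched to the wiring. Dubreuil and Brunel (2016) obtained high capacities for patterns that fall into categories, each using a fixed set of modules. Levy, Horn, and Ruppin (1999) used modules to accommodate variable activity levels. Potts reductions treat modules that reuse a fixed repertoire of local patterns (Naim, Boboeva, Kang, & Treves, 2018). Each of these works fixes a wiring scheme, a learning rule, and a dynamics.

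Here we optimize over all three, keeping the input model of Amit and Huang inside each area. The main finding is that capacity can exceed order $K^2$ only through variability of the local coding level. The best possible gain is $1+\mathrm{CV}^2$ up to logarithmic factors, where CV is the coefficient of variation of that level. When areas are activated independently and must recall one another, the gain saturates at $\sqrt{N/K}$. Omitting constants, the results are as follows.

| Coding levels | Upper bound | Attained with two-state synapses |
|---|---|---|
| Fixed, possibly different in each area | $K^2$ | $K^2/\ln^2N$ |
| Independent across areas, SD of pattern size at most its mean | $K^{3/2}N^{1/2}$ | $K^{3/2}N^{1/2}/\ln^2N$ |
| Arbitrary, mean pattern size at least 1 | $KN$ | $KN/\ln^3N$ |

The upper bounds assume a fixed number of synaptic states and levels at most $1/3$. The second row concerns recall of one area from the others. The constructions need $C\ln^2N\le K\le N/C$.

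The last upper bound is a standard count of synaptic states. The first two are, to our knowledge, new. The scale $\sqrt{N/K}$ is familiar as the size at which two random sets of neurons begin to share a synapse, and counts of this type underlie the constraints of Valiant (2005). Such a count does not by itself limit capacity, because retrieval might pass through neurons outside the pattern, or match parts of a pattern by their ages. Our proofs exclude both possibilities. They show that a finite-state synapse cannot tell precisely when an isolated event occurred.

Section 2 describes the model. Section 3 bounds capacity in terms of coding level variability, and section 4 treats independent areas. Section 5 constructs networks that nearly attain the bounds, and section 6 discusses the results. Two longer proofs are deferred to the appendix.

## 2 Network Setup

**2.1 Wiring and Learning.** There are $N$ binary neurons. The wiring is any directed graph without loops whose in-degrees and out-degrees are at most $K$. Two neurons are *neighbors* if a synapse joins them in either direction.

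Each synapse $e$ has $S\ge2$ states and four stochastic matrices $Q_e^{xy}$. When a stimulus sets the postsynaptic activity to $x$ and the presynaptic activity to $y$, the synapse makes a transition according to $Q_e^{xy}$, independently of the other synapses. This covers metaplastic states, spontaneous decay, and rules that differ between synapses.

The network learns $P$ stimuli $\xi^1,\dots,\xi^P$, and $\sigma$ denotes the final states of all the synapses. The initial states may have any joint law independent of these stimuli. In particular, they may result from earlier learning.

**2.2 Stimuli.** The stimuli are independent and identically distributed. At time $t$, a vector of coding levels $F^t\in[0,1/3]^N$ is drawn from an arbitrary law. Given this vector, the $\xi_i^t$ are independent Bernoulli$(F_i^t)$ variables. Neuron $i$ is *selective* if $\xi_i^t=1$. Write

$$f_i=\mathsf EF_i,\qquad Z=\sum_i\xi_i,\qquad m=\mathsf EZ>0.$$

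Let $v\ge1$ be the smallest number such that $\mathsf EF_i^2\le vf_i^2$ for all $i$. Fixed coding levels correspond to $v=1$.

The network has *independent areas* if the neurons are partitioned into areas, all neurons in an area share one level, and the levels of different areas are independent. Areas may differ in size and in level distribution. A single area gives the input model of Amit and Huang (2010).

**2.3 Retrieval and Capacity.** For the upper bounds we use a weak notion of retrieval. A *readout* is a family of guesses $X_i^t\in\{0,1\}$, computed by arbitrary, possibly randomized, functions that may depend on $i$ and $t$.

- It is *neuron-blind* if $X_i^t$ uses only $\sigma$, all the levels, and the activities of neurons other than $i$ in all $P$ stimuli.
- With independent areas, it is *area-blind* if $X_i^t$ uses only $\sigma$ and the levels and activities outside the area of $i$.

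An area-blind readout is also neuron-blind. Define

$$H_i=\frac1P\sum_t\mathsf E\big[X_i^t(\xi_i^t-F_i^t)\big],\qquad Y_i=\frac1P\sum_t\mathsf EX_i^t,$$

and let $H=\sum_iH_i$ and $Y=\sum_iY_i$. Thus $H$ counts correct activations in excess of chance, and $Y$ counts all activations. For $0<\varepsilon\le1$, the readout achieves *$\varepsilon$-recall* if

$$H\ge\varepsilon m\qquad\text{and}\qquad Y\le m/\varepsilon.\tag{2.1}$$

Capacity is the largest $P$ for which this is possible.

This includes the usual criteria based on mean error. Suppose the mean Hamming distance between $X^t$ and $\xi^t$, averaged over $t$, is at most $(1-2\varepsilon)m$. Then correct activations exceed false ones by at least $2\varepsilon m$. Hence $Y\le2m$ and, since levels are at most $1/3$, $H\ge4\varepsilon m/3$. To test stability of a pattern, let $X_i^t$ be the response of neuron $i$ to the other neurons. To test completion across areas, let $X_i^t$ be its final state under any dynamics whose cue omits its area.

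## 3 Capacity and Coding Level Variability

**Theorem 1.** *There is a constant $C=C(S,\varepsilon)$ such that, for every wiring, learning rule, and stimulus law in section 2, $\varepsilon$-recall by a neuron-blind readout implies*

$$P\le C\min\{K^2v,\;KN/m\}.$$

The proof separates neurons into two classes. Those in frequently active neighborhoods are few, so their synapses hold little information. The others are usually active in isolation, and their synapses cannot determine to which stimulus that activity belonged.

**3.1 A Counting Bound.**

**Proposition 1.** *For a neuron-blind readout and $0<\beta\le1$,*

$$H_i\le\beta f_i+\frac{2K\ln S}{\beta P}.\tag{3.1}$$

**Proof.** Condition on the levels, the other neurons' activities, the initial states, and the random numbers used by the synapses and the readout. The vector $(X_i^t)_t$ is then determined by the final states of the synapses touching $i$. It therefore lies in a fixed list of at most $S^{2K}$ vectors. For each vector $x$ in the list,

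$$\mathsf E\exp\Big(\beta\sum_tx_t(\xi_i^t-F_i^t)\Big)\le\exp\Big(\beta^2\sum_tF_i^t\Big),$$

because $e^\beta-1-\beta\le\beta^2$. By Jensen's inequality, the expected maximum of $\sum_tx_t(\xi_i^t-F_i^t)$ over the list is at most $\beta\sum_tF_i^t+2K\ln S/\beta$. Average over the conditioning and divide by $P$. ∎

Summing over $i$ with $\beta=\varepsilon/2$ gives $P\le8\varepsilon^{-2}KN\ln S/m$. This is the second bound in theorem 1.

**3.2 Timing Information in a Synapse.** A synapse is *idle* when neither endpoint is selective. Its idle transitions could serve as a clock. The next result limits the precision of any such clock. The norm is the largest absolute row sum.

**Proposition 2.** *There are an integer $D$ and a constant $B\ge1$, depending only on $S$, with the following property. For every $S\times S$ stochastic matrix $Q$, the sequence $\delta(g)=\|Q^{g+D}-Q^g\|$ is nonincreasing and $\sum_{g\ge0}\delta(g)\le B$. In particular, $\delta(g)\le B/(g+1)$.*

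**Proof.** This is given in the appendix.

Let $\delta_e$ be this sequence for $Q_e^{00}$. If $e$ joins $i$ and $j$, put $f_e=f_i+f_j$. Define the *traffic* at neuron $i$ by $\tau_i=f_i+\sum_{e\ni i}f_e$. The degree bounds give

$$\sum_i\tau_i\le5Km.\tag{3.2}$$

Fix $0<\eta<1$ and an integer $\ell$, and put $L=\ell D$. To each time $t$ attach the sets

$$I=\{t,t+1,\dots,t+L-1\},\qquad T=\{t,t+D,\dots,t+(\ell-1)D\}.$$

Call $t$ *central* if at least $\eta P$ of the $P$ stimuli precede $I$ and at least $\eta P$ follow it. If $L\le\eta P$, at most $4\eta P$ times are not central.

**Proposition 3.** *Let $t$ be central. For each synapse $e$ there is a variable $\Delta_e$, depending only on the stimuli outside $I$, such that*

$$\mathsf E\Delta_e\le2BL\Big(f_e+\frac1{\eta P}\Big)\tag{3.3}$$

*and the following holds. Take two stimulus sequences that agree outside $I$. Suppose that in each, $e$ has exactly one nonidle step in $I$, that this step lies in $T$, and that it has the same activity pair in both sequences. Then, from any initial state, the two laws of the final state of $e$ are within $\Delta_e$ in total variation.*

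**Proof.** Let $g_-$ and $g_+$ count the consecutive idle steps immediately before and after $I$, within $\{1,\dots,P\}$. Set $\Delta_e=L[\delta_e(g_-)+\delta_e(g_+)]$, and write $Q=Q_e^{00}$.

Across $I$ and these two idle runs, the two transition matrices have the forms

$$Q^hQ_e^{xy}Q^{h'+kD}\qquad\text{and}\qquad Q^{h+kD}Q_e^{xy}Q^{h'},$$

with $h\ge g_-$, $h'\ge g_+$, and $0\le k\le L$. By telescoping and the monotonicity of $\delta_e$, they differ in norm by at most $\Delta_e$. Multiplying by the remaining stochastic matrices does not increase the difference.

If the run counted by $g_-$ stops before exhausting the earlier stimuli, each value of $g_-$ requires a nonidle step at a specified time. Each such value has probability at most $f_e$. Otherwise $g_-\ge\eta P$. Hence $\mathsf E\delta_e(g_-)\le Bf_e+B/(\eta P)$, and the same holds for $g_+$. ∎

Given the stimuli and initial states, synapses evolve independently. The total variation distance between two laws of $\sigma$ is thus at most the sum of the distances for individual synapses.

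**3.3 Proof of Theorem 1.** Take $\eta=\varepsilon^2/25$ and $\ell=\lceil v/\eta^2\rceil+1$, so that $v\le L\le Cv$. If $L>\eta P$, we are done. Otherwise fix a central time $t$ and a neuron $i$ with $f_i>0$. Write $X=X_i^t$ and $W=\sum_{u\in T}F_i^u$.

Let $\mathcal G$ contain the initial states, all levels, and all activities except $(\xi_i^u)_{u\in T}$. Let $\Omega\in\mathcal G$ be the event that

- no neighbor of $i$ is selective during $I$;
- neuron $i$ is not selective during $I\setminus T$;
- $F_i^t\le\eta W$.

For $u\in T$, let $E_u$ be the event that $i$ is selective at $u$ and at no other time in $T$. Put $w_u=\mathsf P(E_u\mid\mathcal G)$ and $x_u=\mathsf E[X\mid\mathcal G,E_u]$.

The weights $w_u$ are proportional to $F_i^u/(1-F_i^u)$. On $\Omega$ we therefore have $w_t\le\frac32\eta\sum_uw_u$. The readout sees the activity of $i$ only through $\sigma$, so on $\Omega$ proposition 3 gives $|x_t-x_u|\le\Delta:=\sum_{e\ni i}\Delta_e$. Comparing $x_t$ with the $w$-weighted average of the $x_u$ yields

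$$w_tx_t\le\tfrac32\eta\,\mathsf E[X\mid\mathcal G]+F_i^t\Delta\qquad\text{on }\Omega.$$

Since $\Delta$ is independent of $F_i^t$, equation 3.3 gives

$$\mathsf E[X;\Omega\cap E_t]\le\tfrac32\eta\,\mathsf EX+2BLf_i\Big(\tau_i+\frac{2K}{\eta P}\Big).\tag{3.4}$$

There are three ways to have $\xi_i^t=1$ outside $\Omega\cap E_t$.

1. A neighbor is selective at time $t$. By Cauchy–Schwarz, $\mathsf EF_iF_j\le vf_if_j$, so this contributes probability at most $vf_i\tau_i$.
2. Neuron $i$ or a neighbor is selective at another time in $I$. This contributes at most $Lf_i\tau_i$.
3. We have $F_i^t>\eta W$. The sum $W-F_i^t$ is independent of stimulus $t$. By Chebyshev's inequality, it is below $(\ell-1)f_i/2$ with probability at most $4\eta^2$. Also,
$$\mathsf E\big[F_i;\,F_i>\eta(\ell-1)f_i/2\big]\le\frac{2vf_i}{\eta(\ell-1)}\le2\eta f_i.$$
This case contributes at most $6\eta f_i$.

Each noncentral time contributes at most $f_i$. Averaging over all times, we obtain

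$$H_i\le\tfrac32\eta Y_i+10\eta f_i+4BLf_i\Big(\tau_i+\frac K{\eta P}\Big).\tag{3.5}$$

Call $i$ *busy* if $4BL\tau_i>\eta$. By equation 3.2, at most $20BLKm/\eta$ neurons are busy. Apply equation 3.1 with $\beta=\eta$ to these, and equation 3.5 to the rest:

$$H\le\tfrac32\eta Y+11\eta m+\frac{4BLKm}{\eta P}+\frac{40BLK^2m\ln S}{\eta^2P}.$$

By equation 2.1, the left side is at least $\varepsilon m$, while the first two terms on the right total at most $\varepsilon m/2$. Hence $P=O(K^2L)=O(K^2v)$. ∎

## 4 Independent Areas

We can make $v$ large by activating each area rarely. But rarely active areas seldom have any synapse between their selective neurons. To measure this effect, let $Z_a$ count the selective neurons in area $a$, and put

$$\lambda=\frac1m\sum_a\mathsf EZ_a^2.$$

This is the number of selective neurons in the area of a typical selective neuron.

**Theorem 2.** *Suppose the network has independent areas and an area-blind readout achieves $\varepsilon$-recall. Then, with $C=C(S,\varepsilon)$,*

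$$P\le C\min\{K^2\lambda,\;KN/m\}.\tag{4.1}$$

*If also $\operatorname{Var}Z\le m^2$, then*

$$P\le CK^{3/2}N^{1/2}.\tag{4.2}$$

**Proof.** The second bound in equation 4.1 is part of theorem 1. If $\operatorname{Var}Z\le m^2$, then $\lambda\le\mathsf EZ^2/m\le2m$, and equation 4.2 follows by taking the geometric mean of the two bounds. It remains to prove $P\le CK^2\lambda$.

Take $\eta=\varepsilon^2/10$ and $\ell=\lceil1/\eta\rceil$. Since $\lambda\ge1$, we may assume $L\le\eta P$. Fix an area $a$ with $n_a$ neurons and mean level $f_a>0$. Write

$$m_a=n_af_a,\qquad\lambda_a=\mathsf EZ_a^2/m_a,\qquad\tau_a=\frac1{n_a}\sum_{i\in a}\tau_i.$$

Let $H_a$ and $Y_a$ be the sums of $H_i$ and $Y_i$ over the area.

Fix a central time $t$ and $u\in T\setminus\{t\}$. Exchange the levels and activities of area $a$ at times $t$ and $u$. Because the areas are independent, this preserves the law of the stimulus sequence. Let $V$ be the total variation distance between the laws of $\sigma$ given the original and the exchanged sequences. The guesses in area $a$ depend on that area only through $\sigma$, so

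$$\sum_{i\in a}\mathsf E\big[X_i^t(\xi_i^t-\xi_i^u)\big]\le\mathsf E[Z_a^tV]=m_a\mathsf E_*V.\tag{4.3}$$

Here $\mathsf E_*$ denotes expectation under the density $Z_a^t/m_a$. This density changes only the law of area $a$ at time $t$. By exchangeability, each neuron of the area is then selective at time $t$ with probability $\phi=\lambda_a/n_a\ge f_a$.

Consider a synapse $e$ touching $a$. Let $U$ and $U'$ be the events that an endpoint of $e$ lying in $a$ is selective at $t$ and at $u$, respectively. Under the new law, $U\cap U'$ has probability at most $2\phi f_e$, and $U\cup U'$ has probability at most $4\phi$.

If neither event occurs, the exchange does not affect $e$. If exactly one occurs, proposition 3 applies unless an endpoint of $e$ has some other activity in $I$. Such activity comes from another area or another time, and has probability at most $Lf_e$. Both it and $\Delta_e$ are independent of $U$ and $U'$. Thus $e$ contributes at most

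$$2\phi f_e+4\phi(Lf_e+\mathsf E\Delta_e)\le14BL\phi\Big(f_e+\frac1{\eta P}\Big)$$

to $\mathsf E_*V$. Summing over the synapses touching $a$ gives

$$\mathsf E_*V\le14BL\lambda_a\Big(\tau_a+\frac{2K}{\eta P}\Big).\tag{4.4}$$

Now average equation 4.3 over $u\in T$, noting that its left side vanishes for $u=t$. With $z_i=\sum_{u\in T}\xi_i^u$, we have $X_i^tz_i\le X_i^t+z_i(z_i-1)$. Hence

$$\frac1\ell\sum_{i\in a}\mathsf E[X_i^tz_i]\le\eta\sum_{i\in a}\mathsf EX_i^t+\ell f_am_a.$$

Using $\ell f_a\le L\lambda_a\tau_a$ and including the noncentral times, we get

$$H_a\le\eta Y_a+4\eta m_a+30BLm_a\lambda_a\Big(\tau_a+\frac K{\eta P}\Big).$$

Proposition 1 also gives $H_a\le\eta m_a+CKn_a/P$. Together these imply

$$H_a\le\eta Y_a+4\eta m_a+\frac{CKm_a\lambda_a}P+C\min\Big\{m_a\lambda_a\tau_a,\frac{Kn_a}P\Big\}.$$

Bound each minimum by the geometric mean. By Cauchy–Schwarz and equation 3.2, the sum of the minima is at most

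$$\Big(\sum_am_a\lambda_a\Big)^{1/2}\Big(\frac KP\sum_an_a\tau_a\Big)^{1/2}\le mK\sqrt{5\lambda/P}.$$

Finally, $\eta Y+4\eta m\le\varepsilon m/2$. Therefore $\varepsilon/2\le C(K\lambda/P+K\sqrt{\lambda/P})$, which gives $P=O(K^2\lambda)$. ∎

If idle synapses do not change, as in the rule of Amit and Fusi (1994), we can take $D=B=1$. The constants in theorems 1 and 2 are then of the form $C(\varepsilon)\ln S$. For such rules, even polynomially many states gain at most a logarithmic factor in the bounds.

## 5 Networks That Nearly Attain the Bounds

**5.1 Columns and Propagation.** We now use binary synapses $J_{ij}\in\{0,1\}$ and the rule of Amit and Fusi. If both endpoints are selective, the synapse is set to 1. If only the presynaptic neuron $j$ is selective, it is set to 0 with probability $q$. Otherwise it is unchanged. All synapses start at 0, and learning may continue indefinitely.

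Retrieval updates one neuron at a time. Neuron $i$ is set to 1 exactly when its field $\sum_jJ_{ij}x_j$ is at least $\theta$, where $x$ is the current state. The update order is arbitrary, provided each neuron is updated infinitely often.

Fix $R\ge1$, the allowed ratio between nonzero coding levels, and set

$$n=\lfloor K/4\rfloor,\quad s=200\ln N,\quad f=s/n,\quad q=3200R^2f,\quad\theta=s/4.$$

Assume $n\ge400R^2s^2$, which holds when $K\ge C\ln^2N$.

Place *columns* of $n$ neurons at the vertices of a graph of maximum degree 3. Connect each neuron, in both directions, to all other neurons in its own column and in adjacent columns. Leftover neurons are unwired and silent.

In each stimulus a column is either *silent*, with level 0, or *active*, with a level in $[f,Rf]$. The joint law of the columns is arbitrary, except that each is active with probability at most $\alpha$.

**Proposition 4.** *Consider a stimulus followed by at most*

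$$P_\alpha=\frac1{409600R^4\alpha f^2}\tag{5.1}$$

*further stimuli. With probability at least $1-N^{-5}$, all of the following hold.*

1. *Every active column contains between $s/2$ and $2Rs$ selective neurons.*
2. *Every selective neuron receives at most $s/8$ synapses in state 0 from the selective neurons of any one column.*
3. *Every nonselective neuron receives fewer than $s/8$ synapses in state 1 from selective neurons.*

**Proof.** This is given in the appendix.

Call a column *lit* if at least $s/2$ of its selective neurons are on. A *seed* is a state with at least one lit column and at most $s/40$ nonselective neurons on in each column.

**Proposition 5.** *Suppose properties 1 to 3 hold and the active columns form a connected set. Then from every seed, the dynamics reaches the stimulus exactly and stays there. No nonselective neuron is ever switched on.*

**Proof.** Initially, the field of a nonselective neuron is below $s/8+4s/40<\theta$. This remains true as long as no nonselective neuron is switched on. By induction it always holds, so these neurons are off after their first updates.

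A selective neuron in or adjacent to a lit column has field at least $s/2-1-s/8\ge\theta$. Lit columns therefore stay lit, and these neurons turn on and stay on. Each active column adjacent to a lit one becomes lit once its neurons have been updated. Connectedness completes the proof. ∎

**5.2 Choice of Architecture.** We want the active columns to be connected while $\alpha$ is small. Let $M=\lfloor\sqrt{N/n}\rfloor$. Take $M$ areas. Area $a$ consists of $M-1$ columns $(a,b)$, $b\ne a$, arranged in a path. Join column $(a,b)$ to column $(b,a)$. Every union of areas is then connected.

This resembles the scheme of Braitenberg (1978), with $\sqrt N$ mutually connected compartments. There each neuron needs on the order of $\sqrt N$ synapses. Here each column serves one long-range connection, and retrieval spreads through the area from that column.

**Theorem 3.** *There are positive constants $c$ and $C$, depending only on $R$, such that the following holds whenever $C\ln^2N\le K\le N/C$. Let $\nu$ be any law on $[f,Rf]$.*

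*(a) In the architecture above, let $2R\le k\le M$. Activate each area independently with probability $k/M$, at a level drawn from $\nu$. Then $M/k\le v\le RM/k$ and $\operatorname{Var}Z\le m^2$. There is an integer*

$$P\ge\frac{cK^2v}{\ln^2N}\ge\frac{cK^{3/2}N^{1/2}}{k\ln^2N}$$

*such that each of the last $P$ stimuli is, with probability at least $1-N^{-5}$, retrieved exactly from each of its seeds. The dynamics also gives area-blind $1/3$-recall of these stimuli.*

*(b) There is a column graph with the following property. Let each stimulus activate two independent, uniformly chosen columns and a uniformly chosen shortest path between them, at levels drawn from $\nu$. Then each of the last $cKN/\ln^3N$ stimuli is, with probability at least $1-N^{-5}$, retrieved exactly from each of its seeds.*

In part a, the stimulus has no active area, and hence no seed, with probability at most $e^{-k}$. Taking $k$ constant nearly attains equation 4.2. Taking $k=M$ and a single level nearly attains the bound $K^2$ for fixed levels.

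**Proof.** (a) The ratio of the second moment of $\nu$ to its squared mean lies in $[1,R]$, which gives the bounds on $v$. Since $v\le M/2$ and $m\ge k(M-1)s\ge2$,

$$\operatorname{Var}Z\le\sum_a\mathsf EZ_a^2\le m+vm^2/M\le m^2.$$

Apply propositions 4 and 5 with $\alpha=k/M$ and $P=\lfloor P_\alpha\rfloor$. Since $M\ge\sqrt{N/K}$, this proves the retrieval statement.

To obtain a readout for area $a$, run $N$ full sweeps of the dynamics, starting from the stimulus with that area switched off. Another area is active with probability at least $1-e^{-1}$, independently of area $a$. On the event in proposition 4, the readout is exact if another area is active, and is zero otherwise. Hence

$$H\ge\tfrac23(1-e^{-1})m-2N^{-4}\ge m/3,\qquad Y\le m+N^{-4}\le3m.$$

(b) Use the cube-connected cycles graph (Preparata & Vuillemin, 1981). For $d\ge3$ it has $d2^d$ vertices, degree 3, and diameter at most $3d$, and it is vertex-transitive. Choose the largest $d$ with $nd2^d\le N$. By symmetry, each column is active with probability at most $(3d+1)/(d2^d)=O(K\ln N/N)$. The active columns are connected, so propositions 4 and 5 apply. ∎

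## 6 Discussion

Amit and Huang (2010) treated variable coding levels as a difficulty for a single network, and multiple areas as a possible source of capacity. Our results connect the two. Adding areas raises capacity beyond order $K^2$ only if local coding levels vary greatly between stimuli. Two-state synapses then obtain the full gain, up to logarithmic factors, and the wiring need not anticipate which areas will be active together.

The bounds also constrain any network that comes close to the optimum. Under the assumptions of equation 4.2, suppose $P\ge K^{3/2}N^{1/2}/\omega$. Then $m=O(\omega\sqrt{N/K})$, while both $v$ and $\lambda$ are at least of order $\sqrt{N/K}/\omega$. The effective number $m/\lambda$ of active areas is therefore $O(\omega^2)$.

Part b of theorem 3 passes the square-root limit by adding columns whose activation depends on which other columns are being associated. Their role resembles that of the hippocampal index of Teyler and DiScenna (1986). Within the assumptions of theorem 2, no better readout can substitute for such dependence.

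The results are asymptotic, and our constants are too crude for numerical predictions. The logarithmic gaps remain open, as does attainability for $K\ll\ln^2N$. The upper bounds concern recall of freshly drawn patterns with bounded in-degree and out-degree. They do not cover recombination of a fixed repertoire of local patterns, or detection of the synaptic trace of a fully supplied pattern, as in Ben Dayan Rubin and Fusi (2007).

## Appendix: Proofs

**Proof of Proposition 2.** Monotonicity follows from $\|Q\|=1$. Take $D=S!$, and let $\Lambda$ be the set of all eigenvalues of $Q^D$ as $Q$ ranges over the $S\times S$ stochastic matrices. This set is compact. By the Perron–Frobenius theorem, eigenvalues of $Q$ on the unit circle are roots of unity of order at most $S$. Thus $\Lambda$ meets the circle only at 1.

Every eigenvalue $z$ of an $S\times S$ stochastic matrix satisfies

$$|\operatorname{Im}z|\le\cot(\pi/S)(1-\operatorname{Re}z)$$

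(Dmitriev & Dynkin, 1946; see also Kellogg & Stephens, 1978). Using this near 1 and compactness elsewhere, we find $\kappa=\kappa(S)\ge1$ such that

$$|1-z|\le\kappa(1-|z|)\qquad\text{for all }z\in\Lambda.\tag{A.1}$$

The same inequality holds for $\rho z$ when $0<\rho<1$.

Let $A=\rho Q^D$, with eigenvalues $a_1,\dots,a_S$ counted with multiplicity. We use the Malmquist–Walsh functions, a standard tool for bounding functions of matrices (see Nikolski, 2006):

$$b_k(z)=\frac{z-a_k}{1-\bar a_kz},\qquad\psi_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{j<k}b_j(z).$$

Telescoping the identity

$$\frac{1-b_k(z)\overline{b_k(w)}}{1-z\bar w}=\frac{1-|a_k|^2}{(1-\bar a_kz)(1-a_k\bar w)}$$

gives

$$\frac{1-\prod_kb_k(z)\overline{b_k(w)}}{1-z\bar w}=\sum_k\psi_k(z)\overline{\psi_k(w)}.$$

Substitute $z=A$. The product vanishes by the Cayley–Hamilton theorem. Comparing coefficients of $\bar w^g$, we get

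$$A^g=\sum_k\overline{\hat\psi_k(g)}\,\psi_k(A),\tag{A.2}$$

where $\hat\psi_k(g)$ is the $g$th Taylor coefficient of $\psi_k$.

Let $\|h\|_1$ be the sum of the absolute Taylor coefficients of $h$. This norm is submultiplicative, and $\|h(A)\|\le\|h\|_1$. We have $\|b_k\|_1=1+2|a_k|\le3$. Equation A.1 gives $\|(1-z)/(1-\bar a_kz)\|_1\le1+\kappa$. Therefore

$$\|\psi_k\|_1\le3^{k-1}\frac{\sqrt{1-|a_k|^2}}{1-|a_k|},\qquad\|(1-z)\psi_k\|_1\le3^{k-1}(1+\kappa)\sqrt{1-|a_k|^2}.$$

By equation A.2,

$$\sum_g\|A^{g+1}-A^g\|\le\sum_k\|(1-z)\psi_k\|_1\|\psi_k\|_1\le9^S(1+\kappa).$$

Letting $\rho\uparrow1$ gives $\sum_g\delta(gD)\le9^S(1+\kappa)$. By monotonicity we can take $B=D\,9^S(1+\kappa)$. ∎

**Proof of Proposition 4.** The number of selective neurons in an active column is binomial, with mean in $[s,Rs]$. By Chernoff's bounds, property 1 fails with probability at most $N(e^{-s/8}+e^{-s/3})$. Now condition on the stimulus under consideration, and assume property 1.

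*Property 2.* The stimulus sets every synapse between selective neurons to 1. Our assumption on $n$ gives $\alpha P_\alpha\ge s^2/3$. A given column is therefore active in at most $2\alpha P_\alpha$ later stimuli, except with probability at most $e^{-s^2/9}$. Condition on later levels for which this holds.

Give each synapse an independent coin of bias $q$ at each step. Fix a selective neuron $i$ that receives input from the column. Its synapse from a selective neuron $j$ of that column can be depressed only if, at some later step, $j$ is selective and the coin succeeds. These events are independent over $j$, and each has probability at most

$$2\alpha P_\alpha Rfq=\frac1{64R}.$$

Their expected number is at most $s/32$. More than $s/8$ of them occur with probability at most $(e/4)^{s/8}$.

*Property 3.* Fix a nonselective neuron $i$. Put $\gamma=1/(400R)$ and $r=\lceil s/8\rceil$, so that $q=8Rf/\gamma\le1$ and $rRf\le\gamma$. We claim that at every learning step,

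$$\mathsf P(J_{ij}=1\text{ for all }j\in G)\le\gamma^{|G|}\tag{A.3}$$

for every set $G$ of at most $r$ presynaptic neurons of $i$.

This holds initially. The conditioned stimulus can only depress synapses onto $i$, so it preserves the claim. At any other step, condition on that step's levels. Let $z$ count the selective members of $G$, and let $y=\mathsf Ez\le\gamma$.

If $i$ is selective at this step, the other $|G|-z$ synapses must already be in state 1. Otherwise all $|G|$ must be in state 1, and $z$ of them must escape depression. By induction, the new probability is at most $\gamma^{|G|}$ times

$$\begin{aligned}F_i\,\mathsf E\gamma^{-z}+(1-F_i)\,\mathsf E(1-q)^z&\le F_ie^{y/\gamma}+(1-F_i)e^{-qy}\\&\le1+\frac{2Rfy}\gamma-\frac{qy}4=1.\end{aligned}$$

This proves equation A.3. Neuron $i$ has at most $8Rs$ inputs that are selective for the conditioned stimulus. A union bound over their subsets of size $r$ shows that property 3 fails at $i$ with probability at most

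$$(8eRs\gamma/r)^r\le2^{-s/8}.$$

Summing over neurons and columns, the total failure probability is at most $8Ne^{-s/21}\le N^{-5}$. ∎
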